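# The Computational Rate of Nonparametric Tensor Completion via Sign Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor is $r$-sign representable if each of its level sets has sign-rank at most $r$. Lee and Wang showed that such tensors can be completed from few noisy entries, using an estimator that solves nonconvex problems exactly. We ask what can be achieved in polynomial time. Suppose that about $\lambda d^{K/2}$ random entries of an order-$K$, dimension-$d$ tensor are observed, with noise of constant variance, and let $d\to\infty$ with $\lambda$ and $r$ fixed. We give an algorithm, polynomial in $d$, with mean squared error $\mathrm{poly}(r)\,\lambda^{-2/5}\log^3\lambda$. It needs no smoothness, margin or incoherence condition. For matrices, the exponent $2/5$ is sharp against low-degree estimators: under Gaussian noise, every estimator of degree $o(\sqrt d)$ has error at least of order $\lambda^{-2/5-O(1/\log r)}$. The minimax exponent is $2/3$. Constant variance is essential, since for binary data the low-degree exponent tends to zero as $r$ grows.

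## 1 Introduction

Many tensors of interest have high rank but simple level sets. Examples include monotone transformations of low-rank tensors, block models and distance-based models. Lee and Wang (2021) introduced *sign representable* tensors to cover these cases. Their model is
$$\mathcal Y=\Theta+\mathcal E,\tag{1}$$
where, for every level $\pi$, the tensor $\Theta-\pi$ has the sign pattern of a tensor of rank at most $r$. Under a smoothness condition, they bound the estimation error by a power of $dr/n$, where $n$ is the sample size. The power does not depend on $r$. We study two questions that their theory leaves open.

- **Q1 [Efficient completion].** Can a polynomial-time estimator attain an exponent that does not deteriorate with $r$?
- **Q2 [Price of computation].** If so, what is the best such exponent?

### 1.1 Inadequacies of existing estimators

The guarantee of Lee and Wang concerns exact minimizers of weighted classification losses over low-rank tensors. Their implementation uses a surrogate loss and alternating minimization, which the guarantee does not cover.

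Singular value thresholding (Chatterjee, 2015; Xu, 2018) is efficient, but it relies on low-rank approximation of the signal. The general packing bound approximates a sign matrix of sign-rank $r$ within mean squared error $\tau$ at rank $\tau^{-O(r)}$. This leads to an exponent of order $1/r$. Other efficient methods treat smaller classes, such as Lipschitz monotone links (Ganti et al., 2015) and analytic latent functions (Lee and Wang, 2023). We know of no published polynomial-time guarantee for the whole class whose exponent stays bounded away from zero.

### 1.2 Our contributions

We answer Q1 for tensors of every order when the noise has constant variance. We answer Q2 for matrices, with optimality measured against low-degree estimators. For a $d\times d$ matrix with $\lambda$ observations per row, the results are as follows. The table omits factors polynomial in $r$ and $\log\lambda$, and $\gamma_r=1/(\log_2r-7)$.

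| Estimators | Noise | Mean squared error | Result |
|---|---|---|---|
| Unrestricted | Gaussian | $\lambda^{-2/3}$ | Proposition 2 |
| Polynomial time | Constant variance | at most $\lambda^{-2/5}$ | Theorem 2 |
| Degree $o(\sqrt d)$ | Gaussian | at least $\lambda^{-2/5-\gamma_r}$ | Theorem 3(a) |
| Degree $o(\sqrt d)$ | Binary data | at least $\lambda^{-3\gamma_r}$ | Theorem 3(b) |

Thus a gap appears already for matrices. In the analytic model of Lee and Wang (2023), it appears only from order three. The closest lower bounds are those of Luo and Gao (2024) for block models and Hölder graphons.

We work with fixed $\lambda$ and $d\to\infty$, as is usual for sparse graphs of constant degree (Abbe et al., 2023). The exponent of $d$ in our running time depends only on $K$. The prefactor depends very badly on $r$ and $\lambda$, so the algorithm is not a practical method. The lower bounds are unconditional for the stated class of estimators. They are evidence of hardness for all efficient algorithms, and not a proof of it; the general low-degree conjecture has counterexamples (Mao, 2026).

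Several ingredients come from earlier work.

- The algorithm uses weak regularity (Frieze and Kannan, 1999), Grothendieck's inequality (Alon and Naor, 2006; Guédon and Vershynin, 2016), and Gram matrices of unfoldings (Montanari and Sun, 2018).
- Kalai (2007) learned Lipschitz functions with halfspace level sets, given known covariates, by correlating them with linear functions. Lemma 3 replaces this linear test by a quadratic one.
- Lemma 2 is a variant of Forster's (2002) transform, proved by the reweighting of Cohen et al. (2015). Entropy arguments for regularity appear in Tao (2006).
- The lower bound adapts the dual certificates of Sohn and Wein (2025), and uses moment matching in the spirit of Diakonikolas et al. (2017).

### 1.3 Notation

Tensors are functions of $\omega=(i_1,\dots,i_K)\in[d]^K$. Products, powers and signs act entrywise, with $\operatorname{sgn}0=1$. We write $\mathbb E,\mathbb P$ for averages over uniform $\omega$, and $\mathbf E,\mathbf P$ for the randomness of the data. Define
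$$\mathrm{MSE}(A,B)=\mathbb E(A-B)^2,\qquad \|A\|_\square=\max_{u_1,\dots,u_K\in[-1,1]^d}\big|\mathbb E[A(\omega)\,u_1(i_1)\cdots u_K(i_K)]\big|.$$
Constants $c,C$ are absolute, and $C_K$ depends only on $K$. We assume $r\ge2$ and $\lambda\ge3$. The notation $a\lesssim b$ means $a\le r^{C_K}b$.

## 2 Model and proposal overview

The sign-rank $\operatorname{srank}(A)$ is the least CP rank of a tensor with the same signs as $A$. The signal belongs to
$$\mathscr P_{\rm sgn}(r)=\{\Theta\in[-1,1]^{d\times\cdots\times d}:\ \operatorname{srank}(\Theta-\pi)\le r\text{ for all }\pi\in\mathbb R\}.$$
Each index enters the observed set $\Omega$ independently with probability $p=\lambda d^{-K/2}$. For $K\geq3$, the scale $d^{K/2}$ is the conjectured computational threshold already for noisy rank-one tensors (Barak and Moitra, 2016).

**Assumption 1.** The entries of $\mathcal E$ are independent of each other and of $\Omega$. They have mean zero, a common unknown variance, and fourth moments at most $3$.

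This includes standard Gaussian noise and noiseless data.

Our estimator maintains a partition of each mode. In each round, it restricts the data to every union of the current blocks. It then refines the partitions to capture the structure that a spectral method can detect in the restricted data or in their squares. The output is the tensor of block averages. Low-rank representations of the level sets appear only in the analysis.

The exponent has a simple explanation. A fluctuation of height $\sigma$ can be invisible to spectral methods applied to $\mathcal Y$. It then shows up only in $\mathcal Y^2$, with strength $\sigma^2$, and finding it takes $\sigma^{-4}$ observations per row. A sign series can hold $1/\sigma$ unrelated fluctuations at different levels, and these share the observations. Hence $\lambda\approx\sigma^{-5}$, and the squared error is $\sigma^2\approx\lambda^{-2/5}$. Most of our work goes into showing that nothing worse can happen.

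## 3 Statistical properties of sign representable tensors

### 3.1 Local structure of the sign series

The first lemma says that, at a single level, each index can be replaced by one of a few labels.

**Lemma 1 (Labels).** Let $G$ be the sign of a tensor of rank at most $R$, and let $0<\tau\le1/2$. There are maps $\rho_k:[d]\to[d]$, each taking at most $N$ values, such that $\log N\le CR\log(1/\tau)$ and
$$\mathbb P\{G(\rho_1(i_1),\dots,\rho_K(i_K))\ne G(\omega)\}\le K\tau.$$

The second lemma replaces margin and incoherence assumptions. The features it assigns to one mode do not depend on the distributions in the other modes.

**Lemma 2 (Normalization).** Let $\mathcal X_1,\dots,\mathcal X_K\subset\mathbb R^R$ be finite, and let $Q$ be a multilinear form with no zero on their product. Put $\Lambda=2(8KR)^{K/2}$. To each $k$ and each distribution $P$ on $\mathcal X_k$, one can assign a map $\phi_{k,P}$ from $\mathcal X_k$ to the unit ball of $\mathbb R^R$ with the following property. For all $P_1,\dots,P_K$, there is a tensor $\mathcal C$ with $\|\mathcal C\|_F\le\Lambda$ such that
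$$Z=\langle\mathcal C,\ \phi_{1,P_1}(x_1)\otimes\cdots\otimes\phi_{K,P_K}(x_K)\rangle$$
has the sign of $Q(x_1,\dots,x_K)$ and has second moment $1$ under $P_1\otimes\cdots\otimes P_K$.

The variable $Z$ may be concentrated on a small set, and the signal may equal its mean on that set. A centered quadratic avoids this difficulty, because its roots can be moved away from any atoms.

**Lemma 3 (Quadratic test).** Let $W$ be a random variable with mean $\mu$ and variance $\sigma^2>0$, and let $J\geq1$ be an integer. There are $\alpha\in[\mu-2\sigma,\mu-\sigma]$ and $\beta\in[\mu,\mu+\sigma]$ such that $h=(W-\alpha)(W-\beta)$ has mean zero, and $|h|\ge\sigma^2/(8J)$ with probability at least $1-2/J$.

### 3.2 Characterization by two moments

A *grid* is a $K$-tuple of partitions of $[d]$. Its *blocks* are the products of cells, and a *mask* is a union of blocks. For grids $\mathcal G_0,\dots,\mathcal G_T$, each refining the previous one, let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the block of $\mathcal G_t$.

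**Definition 1.** Such a sequence is *$\eta$-regular* for $\Theta$ if, for every $t<T$, every mask $S$ of $\mathcal G_t$ and $j\in\{1,2\}$,
$$\big\|\mathbb 1_S(\Theta^j-\mathbb E_{t+1}\Theta^j)\big\|_\square\le\eta\sqrt{\mathbb P(S)}+\eta^2.\tag{2}$$

For general tensors, regularity does not control squared error. For example, trivial grids are regular for a large random sign matrix. Sign representable tensors behave differently.

**Theorem 1 (Identifiability).** Let $\Theta\in\mathscr P_{\rm sgn}(r)$ and $0<\eta\le1/3$. Every $\eta$-regular sequence with $T\ge r^{C_K}\log^7(1/\eta)$ satisfies
$$\mathrm{MSE}(\mathbb E_T\Theta,\Theta)\lesssim\eta^{4/5}.$$

This statement is deterministic and holds in every dimension $d$.

## 4 Nonparametric tensor completion via refinement

### 4.1 The estimator

We use a standard subroutine, $\mathrm{Partition}(\hat M)$, on $d\times d$ matrices. Its input estimates an unknown matrix $M$ with entries in $[-9\lambda,9\lambda]$.

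By Grothendieck's inequality, the semidefinite relaxation of $\|\cdot\|_\square$ lies between $\|\cdot\|_\square$ and $2\|\cdot\|_\square$ (Alon and Naor, 2006). Let $\tilde M$ be nearest to $\hat M$ in the relaxed norm, among matrices with entries in $[-9\lambda,9\lambda]$. Then $\|\tilde M-M\|_\square\le3\|\hat M-M\|_\square$.

Keep the singular values of $\tilde M/d$ that exceed $1/\lambda$. There are at most $81\lambda^4$ of them. Their singular vectors, scaled to mean square one, have entries bounded by $9\lambda^2$. Rounding these vectors yields row and column partitions with at most $\exp(\lambda^C)$ cells, which the subroutine returns. It also yields a matrix $B$, constant on the resulting blocks, with
$$\|M-B\|_\square\le3\|\hat M-M\|_\square+3/\lambda.\tag{3}$$
The last term covers truncation, rounding and numerical precision.

**Algorithm 1 (Completion by refinement).**

*Input:* the observations $\mathcal Y_\Omega$, the parameter $\lambda$, and a number of rounds $T$.

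1. Assign each observation to a uniformly random batch among $\Omega_0,\dots,\Omega_T$. Put $q=p/(T+1)$, and let $\mathcal G_0$ be trivial.
2. For $t=0,\dots,T-1$, obtain $\mathcal G_{t+1}$ from $\mathcal G_t$ by making all the following refinements. For each mask $S$ of $\mathcal G_t$ and each $j\in\{1,2\}$, set $\hat A=q^{-1}\mathbb 1_{S\cap\Omega_t}\mathcal Y^j$.
   - If $K=2$, refine the rows and columns by $\mathrm{Partition}(\hat A)$.
   - If $K\ge3$, treat each mode in turn. Let $f$ range over its fibers, and let $s_f$ be the fraction of $f$ lying in $S$. Refine this mode by both partitions returned by $\mathrm{Partition}(\hat M)$, where
   $$\hat M(i,i')=\mathbb 1\{i\ne i'\}\ d^{1-K}\sum_f\frac{\hat A(i,f)\hat A(i',f)}{s_f+1/\lambda}.\tag{4}$$

*Output:* $\hat\Theta=\mathbb E_T[q^{-1}\mathbb 1_{\Omega_T}\mathcal Y]$, clipped to $[-1,1]$.

The numbers of cells and masks are bounded in terms of $K,T,\lambda$. The running time is therefore $F(K,T,\lambda)\,d^{O(K)}$ for some function $F$. As written, $F$ is a tower of exponentials. Remark 1 reduces it to a double exponential.

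### 4.2 Estimation error and sample complexity

**Proposition 1.** Under Assumption 1, the grids of Algorithm 1 are $\eta$-regular for $\eta=C_K\sqrt{(T+1)/\lambda}$, with probability tending to one as $d\to\infty$. The convergence is uniform over $\Theta\in[-1,1]^{d\times\cdots\times d}$.

**Theorem 2 (Tensor estimation error).** For each $K\ge2$ there is $C_K$ such that, under Assumption 1, Algorithm 1 with $T=\lceil r^{C_K}\log^7\lambda\rceil$ satisfies
$$\limsup_{d\to\infty}\ \sup_{\Theta\in\mathscr P_{\rm sgn}(r)}\mathbf E\,\mathrm{MSE}(\hat\Theta,\Theta)\ \le\ r^{C_K}\lambda^{-2/5}\log^3\lambda.$$

Equivalently, for large $d$, squared error $\varepsilon$ is attained from $\mathrm{poly}(r,\log(1/\varepsilon))\,\varepsilon^{-5/2}d^{K/2}$ entries.

**Example 1 (Single index models).** Let $\Theta=g(\mathcal Z)$, where $\mathcal Z$ has rank $r$ and $g:\mathbb R\to[-1,1]$ is monotone. Then $\Theta\in\mathscr P_{\rm sgn}(r+1)$. Theorem 2 allows an unknown, discontinuous link and arbitrary factors.

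**Example 2 (Distance models).** Let $\Theta(i,j)=g(\|x_i-y_j\|_2)$, with $g$ as above and arbitrary points in $\mathbb R^m$. Then $\Theta\in\mathscr P_{\rm sgn}(m+2)$. The latent dimension affects the error bound only through a polynomial factor.

## 5 Optimality for matrices

In this section $K=2$. We make no optimality claim for higher orders. We first record the statistical benchmark. Its proof is routine, and its exponent is familiar from isotonic matrix estimation (Flammarion et al., 2019).

**Proposition 2 (Minimax rate).** Let $r\ge3$ and let the noise be standard Gaussian. For all sufficiently large $d$,
$$c\lambda^{-2/3}\le\inf_{\hat\Theta}\sup_{\Theta\in\mathscr P_{\rm sgn}(r)}\mathbf E\,\mathrm{MSE}(\hat\Theta,\Theta)\le C\Big(\frac{r\log\lambda}{\lambda}\Big)^{2/3}.$$

Let $O_\omega$ equal $\mathcal Y(\omega)$ if $\omega\in\Omega$, and a missing-value symbol otherwise. An estimator has *degree at most $D$* if each of its entries is a finite sum of functions, each depending on at most $D$ of the $O_\omega$ and having finite second moment under every signal. This is the coordinate degree of Hopkins (2018). It includes all polynomials of degree $D$, and permits entrywise transformations of the data.

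**Theorem 3 (Low-degree lower bound).** Let $r\ge2^{12}$ and $D=o(\sqrt d)$. Define
$$\mathcal R=\liminf_{d\to\infty}\ \inf_{\deg\hat\Theta\le D}\ \sup_{\Theta\in\mathscr P_{\rm sgn}(r)}\mathbf E\,\mathrm{MSE}(\hat\Theta,\Theta).$$

(a) Under standard Gaussian noise, $\mathcal R\ge c\lambda^{-2/5-\gamma_r}$.

(b) If the entries $\mathcal Y(\omega)\in\{-1,1\}$ are independent with means $\Theta(\omega)$, then $\mathcal R\ge c\lambda^{-3\gamma_r}$.

By part (a), no exponent above $2/5$ holds for all $r$ in this class of estimators. The binary noise in part (b) is allowed in the model of Lee and Wang, but its variance $1-\Theta^2$ is not constant. Squaring the data then reveals nothing, and no positive exponent holds for all $r$.

## 6 Proofs

### 6.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The slices of $G$ along any mode are linear threshold functions on a common set of points in $\mathbb R^R$. They therefore have VC dimension at most $R$. By Haussler (1995), such a family contains a $\tau$-net of size at most $\mathrm e(R+1)(2\mathrm e/\tau)^R$ in normalized Hamming distance. Replace each slice by a nearest member of the net. This preserves the rank bound on the representing tensor, so we can treat the modes one after another. ∎

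*Proof of Lemma 2.* Fix a small $\delta>0$. Given $P$, start with weights $w(x)=1$ and define
$$\Sigma=\delta I+\sum_xP(x)w(x)^2xx^\top,\qquad \operatorname{lev}(x)=w(x)^2x^\top\Sigma^{-1}x.$$
While some $x$ has $\operatorname{lev}(x)>8KR$, halve its weight and update $\Sigma$.

The matrix $\Sigma$ only decreases. Hence every point whose weight has been halved satisfies $\operatorname{lev}(x)>2KR$ from then on. Since $\operatorname{lev}(x)\le w(x)^2\|x\|_2^2/\delta$, the process stops. Since $\sum_xP(x)\operatorname{lev}(x)\le R$, the points with $w(x)\ne1$ have mass at most $1/(2K)$. Set
$$\phi_{k,P}(x)=(8KR)^{-1/2}w(x)\Sigma^{-1/2}x.$$

Now take $P_1,\dots,P_K$, with corresponding $w_k,\Sigma_k$, and identify $Q$ with its coefficient tensor. Then
$$X:=Q(x_1,\dots,x_K)\prod_kw_k(x_k)=(8KR)^{K/2}\Big\langle\mathcal C_0,\bigotimes_k\phi_{k,P_k}(x_k)\Big\rangle,\qquad \mathcal C_0=\Big(\bigotimes_k\Sigma_k^{1/2}\Big)Q.$$
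Let $m_2$ be the second moment of $X$. We have $\|\mathcal C_0\|_F^2=m_2+O(\delta)$, uniformly in the $P_k$, because the sets are finite and the weights are at most one. With probability at least $1/2$, all $K$ weights equal one. Thus $m_2\ge\frac12\min Q^2>0$. For small $\delta$, it follows that $\|\mathcal C_0\|_F^2\le2m_2$ for all choices of the $P_k$. Take $Z=X/\sqrt{m_2}$. ∎

*Proof of Lemma 3.* For $m=0,\dots,J-1$, put
$$\alpha_m=\mu-\sigma(1+m/J),\qquad\beta_m=\mu+\sigma/(1+m/J).$$
Each pair gives a quadratic with mean zero. Both sequences have spacing at least $\sigma/(4J)$. So any real number is at distance less than $\sigma/(8J)$ from at most one $\alpha_m$ and at most one $\beta_m$. For some $m$, the probability that $W$ is this close to $\alpha_m$ or $\beta_m$ is therefore at most $2/J$. The distance from $W$ to the farther root is always at least $(\beta_m-\alpha_m)/2\ge\sigma$. ∎

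### 6.2 Proof of Theorem 1

Write
$$\mu_t=\mathbb E_t\Theta,\qquad v_t=\mathbb E_t(\Theta-\mu_t)^2,\qquad V_t=\mathbb Ev_t.$$
The sequence $V_t$ is nonincreasing, and we must bound $V_T$. Put $\sigma_0=\eta^{2/5}$, $\ell=\log(1/\eta)$ and $R=(r+1)^2$. Take $\Lambda$ from Lemma 2, and put $J=\lceil4\Lambda^2\rceil$ and $J'=256J\Lambda$. All of $R,\Lambda,J,J'$ are $\lesssim1$.

**Step 1: a witness on each block.** A *scale* is a power of two $s\in(\sigma_0/2,1]$. Let $\mathcal L$ be the set of triples $e=(s,a,b)$ such that $s$ is a scale, $a,b\in(s/J')\mathbb Z\cap[-4,4]$, and $|a-b|\le7s$. Then $|\mathcal L|\lesssim1/\sigma_0$.

For each triple, put $G_e=\operatorname{sgn}(\Theta-a)\operatorname{sgn}(\Theta-b)$. Add small positive constants to tensors representing the two signs, and multiply them. This represents $G_e$ by a tensor of rank at most $R$ with no zero entries.

Apply Lemma 1 to $G_e$ with $\tau=\eta^2$. The *$e$-label* of index $i$ in mode $k$ is the factor vector in $\mathbb R^R$ of its representative $\rho_k(i)$. Let $\mathcal B$ be the set of $\omega$ at which passing to representatives changes some $G_e$. Then $\mathbb P(\mathcal B)\lesssim\eta^2/\sigma_0$.

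Apply Lemma 2 to the sets of $e$-labels. Define $\phi_{t,e,k}(i)$ to be $\phi_{k,P}$ evaluated at the $e$-label of $i$, where $P$ is the distribution of labels in the cell of $\mathcal G_t$ containing $i$.

Call a block of $\mathcal G_t$ *active* if $\sigma:=\sqrt{v_t}\ge\sigma_0$. On an active block, Lemma 3 gives
$$h_t=(\Theta-\alpha)(\Theta-\beta),\qquad\mathbb E_th_t=0,\qquad|h_t|\le12.$$
Choose the scale $s$ with $s\le\sigma<2s$. Round $\alpha,\beta$ to the nearest multiples $a,b$ of $s/J'$. This defines $e_t=(s,a,b)\in\mathcal L$, with $a$ and $b$ within $5s$ of $\mu_t$.

The $K$ indices are independent within a block. Lemma 2 therefore gives
$$Z_t=\Big\langle\mathcal C,\bigotimes_k\phi_{t,e_t,k}(i_k)\Big\rangle,\qquad\mathbb E_tZ_t^2=1,\qquad|Z_t|\le\Lambda,$$
where $\mathcal C$ is constant on the block. Outside $\mathcal B$, the sign of $Z_t$ is $G_{e_t}$. On inactive blocks, set $h_t=Z_t=0$.

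On an active block, the set where $|h_t|<\sigma^2/(8J)$ contributes at most $2\Lambda^2/J\le1/2$ to $\mathbb E_tZ_t^2$. Using $|Z_t|\ge Z_t^2/\Lambda$, we get
$$\mathbb E_t|h_tZ_t|\ge\frac{\sigma^2}{16J\Lambda}.$$
If $h_tZ_t<0$ at a point outside $\mathcal B$, then $\Theta$ lies between $\alpha$ and $a$, or between $\beta$ and $b$. At such a point $|h_t|\le4\sigma^2/J'$. Since $\mathbb E_t|Z_t|\le1$,
$$\mathbb E_t[h_tZ_t]\ge\frac{v_t}{32J\Lambda}-24\Lambda\,\mathbb P_t(\mathcal B).$$
Inactive blocks contribute at most $\sigma_0^2$ to $V_t$. Averaging over blocks gives
$$V_t\lesssim\eta^{4/5}+\big|\mathbb E[h_tZ_t]\big|.\tag{5}$$

**Step 2: using regularity.** Since $\mathbb E_th_t=0$,
$$\mathbb E[h_tZ_t]=\mathbb E[(h_t-\mathbb E_{t+1}h_t)Z_t]+\mathbb E[h_t(\mathbb E_{t+1}Z_t-\mathbb E_tZ_t)].\tag{6}$$
Let $S_e$ be the union of the active blocks with $e_t=e$. On this mask,
$$h_t-\mathbb E_{t+1}h_t=(\Theta^2-\mathbb E_{t+1}\Theta^2)-(\alpha+\beta)(\Theta-\mathbb E_{t+1}\Theta).$$
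Expand $Z_t$ in coordinates. The contribution of $S_e$ to the first term of (6) is a sum of $2R^K$ expressions
$$\mathbb E\big[w\,(\Theta^j-\mathbb E_{t+1}\Theta^j)\,u_1(i_1)\cdots u_K(i_K)\big].$$
Here $u_k$ is a coordinate of $\phi_{t,e,k}$. The weight $w$ is constant on blocks of $\mathcal G_t$, vanishes outside $S_e$, and satisfies $|w|\le5\Lambda$. Write
$$w=\int_0^{5\Lambda}\big(\mathbb 1\{w>y\}-\mathbb 1\{w<-y\}\big)\,dy.$$
By (2), each expression is $\lesssim\eta\sqrt{\mathbb P(S_e)}+\eta^2$ in absolute value. The masks $S_e$ are disjoint, so Cauchy–Schwarz gives
$$\big|\mathbb E[(h_t-\mathbb E_{t+1}h_t)Z_t]\big|\lesssim\eta|\mathcal L|^{1/2}+\eta^2|\mathcal L|\lesssim\eta^{4/5}.$$

For the second term of (6), define
$$\delta_{t,e,k}=\|\mathbb E_{t+1}\phi_{t,e,k}-\mathbb E_t\phi_{t,e,k}\|_2.$$
Put $\Gamma_t=\sum_k\delta_{t,e_t,k}$ on active blocks, and $\Gamma_t=0$ elsewhere. Conditional expectations of tensor products factor over the modes. Hence $|\mathbb E_{t+1}Z_t-\mathbb E_tZ_t|\le\Lambda\Gamma_t$, and (5) becomes
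$$V_t\lesssim\eta^{4/5}+\mathbb E\big[|h_t|\Gamma_t\big].\tag{7}$$

**Step 3: the total information gained at an entry.** We claim that, outside a set of $\omega$ of probability $\lesssim\eta^2$,
$$\sum_{t<T}\Gamma_t^2\lesssim\ell^4.\tag{8}$$
The blocks containing $\omega$ generate a filtration. Stopping times below refer to it.

First fix $e$ and $k$. Let $P_t$ be the conditional law of the $e$-label of $i_k$ at time $t$. The features lie in the unit ball, so $\delta_{t,e,k}\le\|P_{t+1}-P_t\|_1$. Pinsker's inequality gives
$$\mathbb E_t\delta_{t,e,k}^2\le2\,\mathbb E_t\mathrm{KL}(P_{t+1}\|P_t)=2\big(\mathrm{Ent}(P_t)-\mathbb E_t\mathrm{Ent}(P_{t+1})\big),$$
where $\mathrm{Ent}$ is Shannon entropy. From any stopping time onward, the remaining sum of squares thus has conditional mean at most $2\log N$. Each term is at most $4$. Restart the sum whenever it exceeds $4\log N$, and apply Markov's inequality at each restart. This yields
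$$\mathbb P\Big\{\sum_t\delta_{t,e,k}^2>m(4\log N+4)\Big\}\le2^{-m}.$$
Take $m=\lceil5\ell\rceil$ and recall that $\log N\lesssim\ell$. A union bound shows that, except with probability $\lesssim\eta^2$,
$$\sum_t\delta_{t,e,k}^2\lesssim\ell^2\quad\text{for all }e,k.\tag{9}$$

Next we bound the number of distinct triples used at $\omega$. Fix a scale $s$. Let $t_1$ be the first time that the block of $\omega$ is active with scale $s$. Let $t_{m+1}$ be the first time $t>t_m$ at which it is active with scale $s$ and $|\mu_t-\mu_{t_m}|>4s$. The $L^2$ maximal inequality for the martingale $\mu_t$ gives
$$\mathbb P_{t_m}\{t_{m+1}\text{ exists}\}\le\frac{v_{t_m}}{16s^2}\le\frac14.$$
There are $O(\ell)$ scales. Except with probability $O(\eta^2)$, each has $O(\ell)$ such times. From one such time until the next, the levels $a,b$ used at scale $s$ lie within $9s$ of $\mu_{t_m}$. This allows only $O(J'^2)$ triples. Thus $\lesssim\ell^2$ distinct triples are used at $\omega$. Together with (9), this proves (8).

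**Step 4: halving the error.** Fix $t_0$ with $V_{t_0}\ge\eta^{4/5}$. Put
$$F=(\Theta-\mu_{t_0})^2,\qquad F^*=\max_{t\ge t_0}\mathbb E_tF.$$
We have $F^*\le4$, and Doob's inequality gives $\mathbb P(F^*>y)\le V_{t_0}/y$. Therefore
$$\mathbb EF^*\le V_{t_0}\big(1+\log(4/V_{t_0})\big)\lesssim\ell V_{t_0}.$$
For $t\ge t_0$, we have $\mathbb E_tF=v_t+(\mu_t-\mu_{t_0})^2$, and so
$$|h_t|\le\big(|\Theta-\mu_t|+2\sqrt{v_t}\big)^2\le4F+12F^*.$$

Average (7) over $t_0\le t<t_0+m$. Where (8) holds, the sum of $\Gamma_t$ over this range is $\lesssim\ell^2\sqrt m$. Elsewhere use $|h_t|\Gamma_t\le24K$. We obtain
$$V_{t_0+m}\lesssim\eta^{4/5}+\ell^3m^{-1/2}V_{t_0}.$$
Hence there are $m\lesssim\ell^6$ and $1\le L\lesssim1$, independent of $t_0$, such that
$$V_{t_0+m}\le L\eta^{4/5}+V_{t_0}/2.$$
By monotonicity, this also holds when $V_{t_0}<\eta^{4/5}$. Starting from $V_0\le1$ and applying it $\lceil2\ell\rceil$ times proves the theorem. ∎

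### 6.3 Proofs of Proposition 1 and Theorem 2

**Lemma 4.** Let $X_f$ be finitely many independent random $d\times d$ matrices. Put $\nu=\sum_f\mathbf E\|X_f\|_1^2$, where $\|\cdot\|_1$ is the sum of absolute entries. With probability at least $1-2/d$,
$$\Big\|\sum_f(X_f-\mathbf EX_f)\Big\|_\square\le5\sqrt{\nu/d^3}.$$

*Proof.* The norm is a maximum over $4^d$ pairs of sign vectors. Symmetrization and the sub-Gaussian maximal inequality bound its mean by $2d^{-2}\sqrt{2\nu\log4^d}\le4\sqrt{\nu/d^3}$. The Efron–Stein inequality bounds its variance by $2\nu/d^4$. Apply Chebyshev's inequality. ∎

*Proof of Proposition 1.* Put $\lambda'=\lambda/(T+1)$. Condition on the batches before round $t$. With probability $1-o(1)$, they occupy an $o(1)$ fraction of the entries. Each remaining entry belongs to $\Omega_t$ independently with probability $q/(1-tq)=(1+o(1))q$, and its noise is independent of the past.

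Fix $S$ and $j$, and let $A=\mathbb 1_S\,\mathbf E\mathcal Y^j$, where the expectation is unconditional. Then $|A|\le3$. Since the noise variance is constant and $S$ is a union of blocks,
$$A-\mathbb E_{t+1}A=\mathbb 1_S(\Theta^j-\mathbb E_{t+1}\Theta^j).\tag{10}$$
This is the only place where constant variance is used.

*Case $K=2$.* The conditional mean of $\hat A$ is within $o(1)$ of $A$ in $\|\cdot\|_\square$. Apply Lemma 4 to the individual entries, for which $\nu\le Cd^2\mathbb P(S)/q$. By (3), for large $d$,
$$\|A-B\|_\square\le C\sqrt{\mathbb P(S)/\lambda'}+4/\lambda.$$
Block averaging contracts $\|\cdot\|_\square$, and $\mathbb E_{t+1}B=B$. So the norm of (10) is at most $2\|A-B\|_\square$, as required.

*Case $K\ge3$.* Fix a mode. Define $M$ as in (4), with $A$ in place of $\hat A$ and with the diagonal included. Its entries are bounded by $9\lambda$. The conditional mean of $\hat M$ is within $o(1)$ of $M$ in $\|\cdot\|_\square$.

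Different fibers contribute independently. With $n_f=s_fd$, the moment assumption and $qd\to0$ give
$$\mathbf E\Big(\sum_{i\ne i'}|\hat A(i,f)\hat A(i',f)|\Big)^2\le C\Big(\frac{n_f^2}{q^2}+\frac{n_f^3}q+n_f^4\Big)\le\frac{Cn_f^2}{q^2}.$$
Thus $\nu\le Cd^{3-K}/q^2=Cd^3/\lambda'^2$. Lemma 4 and (3) give $\|M-B\|_\square\le C/\lambda'$.

For $u\in[-1,1]^d$, put $\tilde u=u-\mathbb E_{t+1}u$ and $a_f=d^{-1}\sum_i\tilde u(i)A(i,f)$. Since $\tilde u^\top B\tilde u=0$,
$$d^{1-K}\sum_f\frac{a_f^2}{s_f+1/\lambda}=d^{-2}\tilde u^\top M\tilde u\le C/\lambda'.$$
By Cauchy–Schwarz,
$$d^{1-K}\sum_f|a_f|\le C\sqrt{(\mathbb P(S)+1/\lambda)/\lambda'}.\tag{11}$$
Testing (10) against $\bigotimes_ku_k$ is the same as testing $A$ against $\bigotimes_ku_k-\bigotimes_k\mathbb E_{t+1}u_k$. Replace one factor at a time. Each of the $K$ resulting terms is bounded by (11) for the corresponding mode. This proves (2).

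In both cases, the number of choices of round, mask, power and mode is bounded independently of $d$. A union bound completes the proof. ∎

*Proof of Theorem 2.* Take $\eta$ from Proposition 1, enlarging its constant so that $\eta\ge\lambda^{-1/2}$. If $\eta\le1/3$, then $T$ is large enough for Theorem 1. It gives $\mathrm{MSE}(\mathbb E_T\Theta,\Theta)\lesssim\eta^{4/5}$ with probability $1-o(1)$. If $\eta>1/3$, this bound is trivial.

Condition on all batches except the last. The estimated block averages have average squared bias $o(1)$, because earlier batches occupy an $o(1)$ fraction of the entries. Their average variance is at most $C\cdot\#\text{blocks}/(qd^K)=o(1)$. Clipping cannot increase the error, and it keeps the error below $4$. Hence
$$\mathbf E\,\mathrm{MSE}(\hat\Theta,\Theta)\lesssim(T/\lambda)^{2/5}+o(1).$$
Substituting $T$ gives the claim when $C_K$ is large enough. ∎

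**Remark 1 (The prefactor).** In Step 2, round the weights $w$ to multiples of $\eta^2$, at a cost $\lesssim\eta^2$. The proof then uses (2) for only $\lesssim\eta^{-3}$ masks per round, determined by $\Theta$ and $\mathcal G_t$. The algorithm may therefore branch over all collections of that many masks, refining separately in each branch. Each branch has $\exp(\mathrm{poly}(r,\lambda))$ cells, and at least one branch satisfies the error bound. The number of branches does not grow with $d$, so least squares on one extra batch selects an output within $o(1)$ of the best. The prefactor becomes $\exp\exp(\mathrm{poly}(r,\lambda))$.

### 6.4 Proof of Proposition 2

Both lower bounds place independent problems at different levels.

**Lemma 5 (Staircase).** Divide the rows and the columns into $H$ groups each, of size at most $m=\lceil d/H\rceil$. On each block $(a,b)$, let $G_{ab}$ have entries in $[-1,1]$ and satisfy $\operatorname{srank}(G_{ab}-\pi)\le r_0$ for all $\pi$. Put $\sigma=1/(9H)$ and define
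$$\Theta=\sigma\big(4(a+b)+G_{ab}\big)\quad\text{on block }(a,b).$$
Then $\Theta\in\mathscr P_{\rm sgn}(r_0+2)$.

*Proof.* The entries lie in $[0,1]$. Given $\pi$, choose an integer $l$ with $|\pi/\sigma-4l|\le2$. If $a+b\ne l$, the sign of $\Theta-\pi$ is that of $a+b-l$. The blocks with $a+b=l$ share no rows or columns. Stacking their factor matrices gives one matrix of rank at most $r_0$ with the correct signs on all these blocks. Add to it a large multiple of the matrix $a+b-l$, which has rank at most two. ∎

*Lower bound.* Take $H=\lceil\lambda^{1/3}\rceil$. Let each row of each $G_{ab}$ be constant, equal to an independent uniform sign, so that $r_0=1$. Changing one sign changes the law of the data by Kullback–Leibler divergence at most $2\sigma^2pm\le2/81+o(1)$. The two-point bound gives Bayes risk at least $c\sigma^2$ for every entry.

*Upper bound.* Put $\pi_h=-1+(2h-1)/H$ for $h\in[H]$. The average of the matrices $\operatorname{sgn}(\Theta-\pi_h)$ is within $1/H$ of $\Theta$ entrywise. Apply Lemma 1 to each of them with $\tau=1/\lambda$.

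Let $\mathcal H$ consist of all averages of $H$ sign matrices, each having at most $N$ distinct rows and $N$ distinct columns. Then $\log|\mathcal H|\le H(2d\log N+N^2)$, and some member of $\mathcal H$ has error at most $2/H^2+16/\lambda$.

Use least squares over $\mathcal H$. A candidate with error $\Delta$ has excess squared loss on $\Omega$ with mean $\lambda d\Delta$. Its summands satisfy Bernstein's moment condition with constant scale and total variance parameter $C\lambda d\Delta$. Bernstein's inequality and a union bound give, for large $d$,
$$\mathbf E\,\mathrm{MSE}\le C\Big(\frac1{H^2}+\frac{Hr\log\lambda}\lambda\Big).$$
Take $H=\lceil(\lambda/(r\log\lambda))^{1/3}\rceil$. If $\lambda<r\log\lambda$, the claim is trivial. ∎

### 6.5 Proof of Theorem 3

Put $k=\lfloor(\log_2r-7)/5\rfloor\ge1$. Then $2^{5k+7}\le r$ and $1/(k+1)\le5\gamma_r$.

**Step 1: a kernel with small operator norm.** Fix $0<\varepsilon\le1/35$. Let $U_k$ be the Chebyshev polynomial of the second kind. Define a $1$-periodic function by
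$$g(u)=\operatorname{sgn}U_k(2u/\varepsilon-1)\ \text{ on }[0,\varepsilon],\qquad g(u)=0\ \text{ on }(\varepsilon,1).$$
On $[0,\varepsilon]$, the function $g$ is orthogonal to all polynomials of degree less than $k$. To see this classical fact, substitute $2u/\varepsilon-1=\cos\vartheta$. The sine series of $\operatorname{sgn}\sin((k+1)\vartheta)$ has only frequencies at least $k+1$, whereas $\cos^j\vartheta\sin\vartheta$ has frequencies at most $j+1$. Taylor's theorem now bounds the Fourier coefficients:
$$|\hat g(\xi)|\le\varepsilon\,(2\pi|\xi|\varepsilon)^k/k!.$$

On $[0,1]^{2k}\times[0,1)$ with uniform measure, define the kernel
$$G\big((x,s),(y,t)\big)=g\big(\langle x,y\rangle/(2k)+s+t\big).$$
Fourier expansion in $s$ and $t$ splits this operator into orthogonal components indexed by $\xi\ne0$. By Plancherel's theorem, the kernel $\exp(2\pi\mathrm i\,\xi xy/(2k))$ on $[0,1]^2$ has operator norm at most $(2k/|\xi|)^{1/2}$. Taking its $2k$-fold tensor power gives
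$$\|G\|_{\rm op}\le\sup_{\xi\ne0}|\hat g(\xi)|\,(2k/|\xi|)^k\le\varepsilon(4\pi\mathrm e\varepsilon)^k\le(35\varepsilon)^{k+1}.\tag{12}$$
Also, with either argument fixed, $G$ takes each of the values $\pm1$ with probability $\varepsilon/2$.

**Step 2: the prior.** For part (a), take
$$H=\lceil\lambda^{1/5}\rceil,\qquad\sigma=1/(9H),\qquad\varepsilon=\sigma^{1/(k+1)}/35.$$
Then $\|G\|_{\rm op}\le\sigma$. View the blocks of Lemma 5 as $H^2$ disjoint complete bipartite graphs, whose edges are the entries. Each block has its own copies of its row and column vertices.

Give every vertex an independent uniform point of $[0,1]^{2k}\times[0,1)$, and switch it on or off by a fair coin. An entry of $G_{ab}$ is the value of the kernel if both endpoints are on, and zero otherwise.

We check the sign-rank. The argument of $g$ lies in $[0,3)$, where $g$ has at most $3k+6$ jumps. Almost surely no entry falls on a jump. Every level sign of $g$ is therefore represented by a polynomial of degree at most $3k+6$ in this argument. Expanding in the $2k+1$ row variables gives rank at most $\binom{5k+7}{2k+1}\le2^{5k+6}$. The switches add at most two to the rank. By Lemma 5, $\Theta\in\mathscr P_{\rm sgn}(r)$ almost surely.

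Subtract the known offsets $4\sigma(a+b)$ from the signal, the data and the estimator. Write $X_\omega$ for the remaining signal and $Y_\omega$ for the remaining data. From now on, $\mathbf E$ includes the prior. Fix an entry $X=X_{(i,j)}$. We have $\mathbf EX^2=\sigma^2\varepsilon/4$.

**Step 3: a dual certificate.** We construct a random variable $U$ such that $\mathbf E[fX]=\mathbf E[fU]$ for every $f$ of degree at most $D$ with $\mathbf Ef^2<\infty$. Completing the square then gives
$$\mathbf E(f-X)^2\ge\mathbf EX^2-\mathbf EU^2.\tag{13}$$

Let $\mathbf Q$ be the law of the data when all $X_\omega$ vanish. Given the latent variables $z$, the likelihood ratio is $\prod_\omega(1+\zeta_\omega)$, where
$$\zeta_\omega=\mathbb 1\{\omega\in\Omega\}\big(\exp(X_\omega Y_\omega-X_\omega^2/2)-1\big).$$
Under $\mathbf Q$, these variables are independent and centered. For two latent configurations,
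$$\mathbf E_{\mathbf Q}[\zeta_\omega\zeta'_\omega]=p\big(\exp(X_\omega X'_\omega)-1\big).\tag{14}$$

Call an edge set $\beta$ *rooted* if each of its connected components contains the vertex $i$ or the vertex $j$ of the chosen block. The empty set is rooted. Let $V(\beta)$ consist of the vertices of $\beta$ together with $i$ and $j$. Let $I_\beta$ indicate that all of $V(\beta)$ is switched off. Define
$$c_\beta=\mathbf E_z\Big[X\prod_{\omega\in\beta}\zeta_\omega\Big],\qquad U_\beta=2^{|V(\beta)|}I_\beta\,c_\beta.$$
Here $\mathbf E_z$ integrates over the prior with the data held fixed. Thus $c_\beta$ depends only on the observations in $\beta$, and under $\mathbf Q$ it is centered in each of them.

Every edge set splits uniquely into a rooted set $\beta$ and a set of edges avoiding $V(\beta)$. Expanding the likelihood ratio accordingly gives
$$\mathbf E[fX]=\sum_{\beta\text{ rooted}}\mathbf E_{\mathbf Q}[f\,c_\beta L_\beta],\qquad L_\beta=\mathbf E_z\prod_{\omega\text{ avoiding }V(\beta)}(1+\zeta_\omega).$$
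The function $L_\beta$ is the likelihood ratio conditional on $I_\beta=1$. So the term indexed by $\beta$ equals $\mathbf E[fU_\beta]$. If $|\beta|>D$, each summand of $f$ misses an edge of $\beta$, and the term vanishes. We may therefore take $U=\sum_{|\beta|\le D}U_\beta$, summed over rooted sets.

The variables $U_\beta$ are orthogonal. Indeed, suppose $\omega\in\beta\setminus\beta'$, and condition on a configuration with $I_\beta=1$. Then $O_\omega$ has its $\mathbf Q$-law independently of the other observations. Integrating it out gives $\mathbf E[U_\beta U_{\beta'}]=0$.

By (14), for two independent latent configurations,
$$\mathbf EU_\beta^2=2^{|V(\beta)|}p^{|\beta|}\,\mathbf E_{z,z'}\Big[XX'\prod_{\omega\in\beta}\big(\exp(X_\omega X'_\omega)-1\big)\Big].$$
The integrand vanishes unless all of $V(\beta)$ is on in both configurations, an event of probability $4^{-|V(\beta)|}$. Let $t(\beta)$ be its conditional mean on that event. We conclude that
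$$\mathbf EU^2\le\sum_{\beta\text{ rooted},\ |\beta|\le D}p^{|\beta|}|t(\beta)|.\tag{15}$$

**Step 4: counting graphs.** Add an extra edge $ij$ to $\beta$, obtaining a connected multigraph. The quantity $t(\beta)$ is the integral of a product of kernels over this graph, with a pair of latent points at each vertex. The extra edge carries $\sigma^2G\otimes G$. All other edges carry $\exp(\sigma^2G\otimes G)-1$.

Put $\theta=2\sigma^4$. The two kernels differ by at most $\sigma^4$ pointwise. By Step 1, both are bounded by one and have operator norm at most $\theta$. Both also have constant row and column integrals, bounded by $\theta$. For the extra edge, this constant is zero.

Suppose $\beta$ has $v$ vertices besides $i,j$, and has $v+c$ edges. The multigraph then has $c$ independent cycles. Integrate out its leaves successively. Each leaf contributes the constant belonging to its edge. If $c=0$, this shows that $t(\beta)=0$.

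If $c\ge1$, the remaining graph is a union of at most $3c$ internally disjoint paths, possibly closed, whose interior vertices have degree two. With its endpoints fixed, a path of length $l$ integrates to at most $\theta^{l-2}$ in absolute value. This follows by bounding its two end kernels in $L^2$ and the others in operator norm. Therefore
$$|t(\beta)|\le\theta^{v+c+1-6c}\le\theta^{v-5c}.$$

To specify $\beta$, choose its $v$ other vertices, their parents in a spanning forest rooted at $i,j$, and its $c$ further edges. Since $v\le D$, the number of choices is at most
$$\frac{(2m)^v}{v!}(v+2)^v(v+2)^{2c}\le\mathrm e^2(2\mathrm em)^v(D+2)^{2c}.$$
Substituting into (15),
$$\mathbf EU^2\le\mathrm e^2\sum_{v\ge0}(2\mathrm e\,mp\theta)^v\sum_{c\ge1}\big(p(D+2)^2\theta^{-5}\big)^c.\tag{16}$$
The first ratio tends to $4\mathrm e\lambda/(9^4H^5)<1$. The second tends to zero, because $p=\lambda/d$ and $D=o(\sqrt d)$. So $\mathbf EU^2=o(1)$, uniformly over the entries. By (13),
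$$\mathcal R\ge\sigma^2\varepsilon/4=\sigma^{2+1/(k+1)}/140\ge c\lambda^{-2/5-\gamma_r}.$$
This proves (a).

**Step 5: binary data.** Use a single block, no offset, and $\sigma=1$. Choose $\varepsilon$ so that $\theta:=(35\varepsilon)^{2k+2}=1/(6\lambda)$. Now $\zeta_\omega=\mathbb 1\{\omega\in\Omega\}X_\omega Y_\omega$, and the right side of (14) becomes $pX_\omega X'_\omega$. Every edge carries $G\otimes G$, which has zero row and column integrals and operator norm at most $\theta$ by (12). Steps 3 and 4 again give (16), with first ratio $\mathrm e/3<1$. Thus
$$\mathcal R\ge\varepsilon/4\ge c\lambda^{-1/(2k+2)}\ge c\lambda^{-3\gamma_r}.\qquad∎$$

## 7 Conclusion

Under noise of constant variance, sign representable tensors can be completed in polynomial time with squared-error exponent $2/5$, whatever the sign-rank. For matrices, low-degree estimators cannot improve this exponent uniformly in the rank, although unrestricted estimators attain $2/3$.

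Three questions remain. Can the running time be made polynomial in $\lambda$ as well as $d$? What is the exact exponent for each fixed $r$? For binary data, does the best efficient exponent decay like $1/\log r$, or faster?
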